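# Learning with Correntropy Based Regression at Arbitrarily Small Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correntropy based regression learns the conditional mode when its scale parameter $\sigma$ tends to zero slowly enough for the objective to estimate a density. We ask what it learns when $\sigma$ is made smaller, and we answer this for linear hypothesis spaces. First, for $\sigma$ polynomially below $1/n$, the estimator behaves like one random draw from a tempered version of the modal objective. The inverse temperature is an integer that jumps at an explicit sequence of scales. Second, from $n^{-1/5}$ down to $n^{-1-o(1)}$, the estimator is asymptotically normal, with a rate and a covariance that differ from the classical ones. Third, it is consistent if and only if $n^{1+\eta}\sigma\to\infty$ for every $\eta>0$. The customary condition $n\sigma\to\infty$ is therefore not needed.

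## 1 Introduction and Preliminaries

Consider independent observations $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ from the model
$$Y=f^\star(X)+\varepsilon,\qquad \mathsf{mode}(\varepsilon|X)=0 .$$
The feature vector $X\in\mathbb R^d$ has law $\rho_X$ and satisfies $|X|\le1$. The hypothesis space consists of the functions $f_\theta(x)=\theta^\top x$ with $\theta$ in a compact convex set $\Theta$. We suppose that $f^\star=f_{\theta^\star}$ for an interior point $\theta^\star$. Maximum correntropy criterion based regression (MCCR) returns a global maximizer
$$\hat\theta\in\arg\max_{\theta\in\Theta}\sum_{i=1}^n\exp\Big(-\frac{(y_i-\theta^\top x_i)^2}{\sigma^2}\Big).\tag{1}$$
We call the sum in (1) the *score* of $\theta$. For $X\equiv1$, the estimator is Parzen's kernel mode estimator [13].

### 1.1 MCCR: The Small End of the Tuning Range

Feng [4] presents MCCR as a single scheme that learns the mean, the median or the mode according to the choice of $\sigma$. The modal case, developed in [5], rests on the density at zero of the residual $E_f=Y-f(X)$:
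$$R(\theta):=p_{E_{f_\theta}}(0)=\mathbb E\,p_{Y|X}(\theta^\top X).$$
This function is largest at $\theta^\star$, and the normalized score is a kernel estimate of it. That estimate is consistent when $\sigma\to0$ and $n\sigma\to\infty$.

Existing analyses stay within this range. Romano [15] for the location model, and Kemp and Santos Silva [7] for regression, prove consistency when $n\sigma/\log n\to\infty$. The asymptotic normality results in [3, 7, 15, 17, 18] need at least $n\sigma^5\to\infty$. They linearize the score, which requires its Hessian to converge.

Below $n^{-1/5}$ the score has many competing local maxima, and below $1/n$ it no longer estimates $R$. The estimator (1) is still well defined. What does it learn?

### 1.2 Findings of This Study

It behaves like a random draw from a density close to $R^\beta$, suitably normalized. The exponent $\beta$ can be read as the surplus of observations near the winning hyperplane. For $\sigma=n^{-\gamma}$ the picture is as follows.

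| Scale | Order of $\hat\theta-\theta^\star$ | Limit law |
|---|---|---|
| $1/7<\gamma<1/5$ | $(n\sigma^3)^{-1/2}$ | normal, sandwich covariance [7, 18] |
| $1/5<\gamma<1$ | $(n\sigma\log n)^{-1/4}$ | normal, inverse Hessian (Theorem 2) |
| $\gamma=1$ | $(\log\log n/\log n)^{1/2}$ | normal, inverse Hessian (Theorem 2) |
| $1<\gamma<d+1$, $\frac{\gamma d}{\gamma-1}\notin\mathbb N$ | $1$ | tempered law of order $\lfloor\frac{\gamma d}{\gamma-1}\rfloor$ (Theorem 1) |

Theorem 3 gives the exact condition for consistency.

Several ingredients have precedents. Powers of the density arise from small spacings in Grenander's mode estimators [6]. Poisson limits for close pairs and flat triangles are due to Silverman and Brown [16]. Equations like (3) below govern the height of maximal scan statistics [11, 14], whereas our concern is the location of the maximum. We pass from exceedances to maxima in the usual manner of extreme value theory [10].

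Two features make the present problem harder. In regression the score has long-range dependence, because distant hyperplanes share observations. Also, near the consistency threshold, exponential tilting is too coarse to tell the mode from other parameters.

Section 2 gives the sampling interpretation. Section 3 treats asymptotic normality and consistency, and Section 4 concludes. The proof of Theorem 2 is in the appendix. Positive constants $c,C$ may change from line to line.

## 2 MCCR: A Sampling Interpretation

We make two assumptions throughout.

**Assumption 1.** There is $\alpha>0$ such that $\mathbb P(|e^\top X|\le r)\le Cr^\alpha$ for all unit vectors $e$ and all $r>0$.

**Assumption 2.** The conditional density $p(y|x)$ of $\varepsilon$ is bounded and continuous in $y$, with $\inf_xp(0|x)>0$ and
$$p(y|x)\le p(0|x)e^{-c\min\{y^2,1\}}.$$
For a bounded function $a$, and uniformly in $x$,
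$$\log\frac{p(y|x)}{p(0|x)}=-\tfrac12a(x)y^2+o(y^2)\qquad(y\to0).$$

Assumption 1 covers $X\equiv1$, and also an intercept together with covariates of bounded density. Assumption 2 permits skewed, heteroscedastic noise without moments.

**Definition 1 (Tempered Modal Law).** For an integer $k>d$, let $\pi_k$ be the probability law on $\Theta$ with density proportional to
$$w_k(\theta)=\mathbb E\Big[\det\Big(\sum_{i=1}^kX_iX_i^\top\Big)^{1/2}\prod_{i=1}^kp_{Y|X_i}(\theta^\top X_i)\Big].$$

Without the determinant, $w_k$ would equal $R^k$. In the location model, it is proportional to the $k$th power of the density of $Y$.

Put $s_k=n^{-k/(k-d)}$. These scales increase to $1/n$ as $k$ grows.

**Theorem 1.** *Let $k>d$. If $\sigma/s_k\to\infty$ and $\sigma/s_{k+1}\to0$, then $\hat\theta$ converges in distribution to $\pi_k$.*

*Proof.* Let $B$ be a ball of radius $\delta\ge r$. A union bound over an $r$-net of $B$ and over $k$-subsets of the sample gives
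$$\mathbb P(\text{some }\theta\in B\text{ has }k\text{ residuals in }[-r,r])\le C\delta^dn^kr^{k-d}=C\delta^d(r/s_k)^{k-d}.\tag{2}$$
Requiring one more residual in $[-r',r']$, with $r'\ge r$, multiplies the bound by $Cnr'$.

*The best fitted subset.* For a $k$-subset $J$ with design matrix $\mathbf X_J$, let $r_J(\theta)=|y_J-\mathbf X_J\theta|$. Let $\theta_J$ be its unconstrained least squares fit. Call $J$ regular if every $d\times d$ minor of $\mathbf X_J$ has modulus at least $\kappa>0$.

Writing $y_J$ as $\mathbf X_J\theta_J$ plus an orthogonal residual is a change of variables with Jacobian $\det(\mathbf X_J^\top\mathbf X_J)^{1/2}$. Consider the points $(r_J(\theta_J)/s_k,\theta_J)$ for regular $J$. By dominated convergence, their mean measure converges on bounded sets to
$$c_{k,d}\,r^{k-d-1}dr\;w_{k,\kappa}(\theta)\,d\theta,$$
where $w_{k,\kappa}$ restricts the expectation in $w_k$ to regular designs.

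Now count pairs of regular subsets that share $j$ observations and both produce a point in a given bounded set. The shared observations confine $\theta$ to within $O(s_k)$ of an affine space of codimension $\min\{j,d\}$. The net argument thus bounds the expected number of pairs by
$$Cn^{2k-j}s_k^{k-d}s_k^{k-\max\{j,d\}}.$$
This is $O(n^{-j})$ for $1\le j\le d$, and $O((ns_k)^{k-j})$ for $d<j<k$. Both tend to zero, and disjoint subsets are independent. By the Chen–Stein theorem [2], the points converge to a Poisson process.

Assumption 1 makes all the minors nonzero almost surely. For fixed $A$, the net argument applied conditionally on the design bounds the expected number of irregular $J$ with $\min_\Theta r_J\le As_k$ by $CA^{k-d}\,\mathbb P(J\text{ is irregular})$. This tends to zero with $\kappa$.

Let $r_*=\min_J\min_\Theta r_J$, attained at $J_*$. Letting $n\to\infty$ and then $\kappa\to0$, and noting that $\partial\Theta$ is a null set, we obtain three facts.

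- The ratio $r_*/s_k$ has a limit law on $(0,\infty)$.
- The ratio of the second best value of $\min_\Theta r_J$ to $r_*$ has a limit law on $(1,\infty)$.
- The fit $\theta_{J_*}$ converges in law to $\pi_k$, and every $\theta$ with $r_{J_*}(\theta)\le2r_*$ is within $o_P(1)$ of it.

*MCCR selects this subset.* Let $J$ consist of the $k$ observations with the smallest absolute residuals at $\hat\theta$. Put $r=r_J(\hat\theta)$, and let $r'$ be the next absolute residual.

By (2) for $k+1$, we have $r'/\sigma\to\infty$ in probability. By (2) for $k+2$, all later residuals exceed $\sigma\log n$ with probability tending to one. The maximal score is at least $k-r_*^2/\sigma^2=k-o_P(1)$. Hence $r/\sigma\to0$ in probability, and
$$(1-o_P(1))\,r^2\le r_*^2+\sigma^2e^{-r'^2/\sigma^2}+o_P(s_k^2).$$

Define $j$ by $2^{-j-1}\sigma<r\le2^{-j}\sigma$, so that $j\to\infty$ in probability. The probability that $j\ge0$ and $r'\le(j+1)\sigma$ is at most
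$$C\sum_{j\ge0}n^{k+1}(2^{-j}\sigma)^{k-d}(j+1)\sigma\le C(\sigma/s_{k+1})^{k+1-d}\to0 .$$
Therefore $\sigma^2e^{-r'^2/\sigma^2}=o_P(r^2)$, which gives $r\le(1+o_P(1))r_*$. By the three facts above, $J=J_*$ with probability tending to one, and $\hat\theta$ has the limit law $\pi_k$. ∎

For example, Parzen's estimator samples from the squared density when $n^{-2}\ll\sigma\ll n^{-3/2}$. It samples from the cubed density when $n^{-3/2}\ll\sigma\ll n^{-4/3}$.

## 3 MCCR: The Full Range of Scales That Learn the Mode

The laws $\pi_k$ concentrate at $\theta^\star$ as $k$ grows. This points to the condition
$$n^{1+\eta}\sigma\to\infty\quad\text{for every }\eta>0.\tag{C}$$

### 3.1 Learning with MCCR below the Classical Scales

Define
$$\Psi(t)=\int_{\mathbb R}\big(e^{te^{-r^2}}-1\big)dr,\qquad I(t)=t\Psi'(t)-\Psi(t).$$
The function $I$ increases from $0$ to $\infty$. When $n\sigma^5<1$, define $\lambda$, $L$, $t>0$ and $\beta$ by
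$$\lambda=n\sigma R(\theta^\star),\qquad L=\frac d4\log\frac1{n\sigma^5},\qquad\lambda I(t)=L,\qquad\beta=\lambda\Psi(t).\tag{3}$$
Let $\nu(dx)=p(0|x)\rho_X(dx)/R(\theta^\star)$, and put
$$\Sigma=\int a(x)xx^\top\nu(dx).$$
This matrix is positive definite, and $\log R(\theta^\star+h)=\log R(\theta^\star)-\frac12h^\top\Sigma h+o(|h|^2)$.

**Theorem 2.** *If $n\sigma^5\to0$ and (C) holds, then $\beta\to\infty$ and*
$$\sqrt\beta\,(\hat\theta-\theta^\star)\ \xrightarrow{d}\ \mathcal N(0,\Sigma^{-1}).$$

The proof is given in the appendix. To make the rate explicit, note that $\Psi\sim\sqrt\pi\,t$ and $I\sim\sqrt{\pi/8}\,t^2$ as $t\to0$. As $t\to\infty$, each of $\Psi,\Psi',\Psi''$ is asymptotic to $e^t\sqrt{\pi/t}$. Consequently,
$$\beta\sim\begin{cases}(8\pi)^{1/4}\sqrt{\lambda L},& n\sigma/\log n\to\infty,\\[1mm] \dfrac{d\log n}{\log\big(\log n/(n\sigma)\big)},& n\sigma/\log n\to0 .\end{cases}$$

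The covariance is an inverse Hessian even under heteroscedastic noise. Thus the modal objective obeys a Wilks-type law,
$$2\beta\log\frac{R(\theta^\star)}{R(\hat\theta)}\ \xrightarrow{d}\ \chi^2_d .$$

### 3.2 Learning with MCCR at the Consistency Threshold

**Theorem 3.** *Let $\sigma\to0$. Then $\hat\theta\to\theta^\star$ in probability if and only if (C) holds.*

*Proof.* Suppose that (C) holds. Passing to subsequences, we may assume that $n\sigma^5\to0$ or that $n\sigma^5\ge c$. Theorem 2 covers the first case.

In the second case, divide the score by $n\sigma\sqrt\pi$. By Hoeffding's inequality on a net of polynomial size, it is uniformly within $o_P(1)$ of its mean. That mean tends to $R(\theta^\star)$ at $\theta^\star$. By Assumptions 1 and 2, it stays below a smaller constant outside any neighborhood of $\theta^\star$. Consistency follows.

Now suppose that (C) fails. Along a subsequence, every ratio $\sigma/s_j$ converges in $[0,\infty]$, and one of the limits is zero. Take the least $k>d$ with $\sigma/s_{k+1}\to0$. If $\sigma/s_k\to\infty$, Theorem 1 excludes consistency.

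Otherwise $\sigma=O(s_k)$. By (2), with probability tending to one, no $\theta$ has $k+1$ absolute residuals below $s_k\log n$. There are two cases.

- *The ratio $\sigma/s_k$ has a positive limit.* By the Poisson limit in the proof of Theorem 1, $r_*\le\sigma/2$ with probability bounded away from zero. The maximal score is then at least $k-1/4$. So $\hat\theta$ has $k$ absolute residuals below $\sigma$.
- *The ratio tends to zero, so that $k=d+1$.* With probability bounded away from zero, a regular subset yields a $\theta\in\Theta$ with $d$ zero residuals and one more of modulus at most $Cs_k$. Its score is at least $d+e^{-C^2s_k^2/\sigma^2}$. To match this, $\hat\theta$ needs $k$ absolute residuals below $2Cs_k$.

In both cases $\hat\theta$ has $k$ residuals of size $O(s_k)$ with probability bounded away from zero. By (2), the probability that some $\theta$ within $\delta$ of $\theta^\star$ has this property is $O(\delta^d)$. Taking $\delta$ small excludes consistency. ∎

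For instance, take $\sigma=1/(n\log n)$. The kernel estimate of $R(\theta)$ then tends to zero in probability at every fixed $\theta$, yet its maximizer converges to $\theta^\star$.

## 4 Conclusion and Future Work

We identified the vanishing scales at which linear MCCR learns the conditional mode, and we described its law on both sides of that threshold. An increasing power of the modal objective accounts for both the nondegenerate limits and the normal ones.

We have not computed the limit laws at the boundaries $\sigma\asymp n^{-1/5}$ and $\sigma\asymp s_k$, or below $s_{d+1}$. Our results concern the global maximizer, which local algorithms may miss at these scales. It would also be useful to treat growing dimension, since the leading term of $\beta$ increases with $d$.

## Appendix

We prove Theorem 2. Set $\theta^\star=0$ and $K(r)=e^{-r^2}$. Assumption 1 also holds for $\nu$.

### A.1 Reduction to Exceedance Probabilities

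**Parameters.** We have $I\asymp t\Psi$, $\Psi''\asymp1+\Psi$ and $\Psi\ge t$. Hence
$$t\beta\asymp L,\qquad\lambda t\le\beta,\qquad\lambda t^2\lesssim L,\qquad\lambda/\beta^2\lesssim1/L.\tag{4}$$
The series $\Psi(t)=\sum_{j\ge1}\sqrt{\pi/j}\,t^j/j!$ shows that $I/t$ and $I/\Psi$ increase. So multiplying $\lambda$ or $L$ by $1+o(1)$ multiplies $t$ and $\beta$ by $1+o(1)$.

Put $N=1/(\sigma\sqrt\beta)$. If $t\le1$, then $\beta\asymp\sqrt{\lambda L}$. If $t>1$, then $\lambda\lesssim L$, and (C) gives $\lambda=n^{o(1)}$, $L\sim d\log n$ and $t=o(L)$. In both cases,
$$\beta\to\infty,\qquad\beta=o(n^{0.45}),\qquad N^d=e^{(1+o(1))L}.$$

**Poisson samples.** With probability tending to one, the sample can be nested between Poisson samples of mean sizes $n_\pm=n(1\pm n^{-0.45})$. Replace $\lambda$ by $n_+\sigma R(0)$, and rescale by $\xi=\varepsilon/\sigma$ and $v=\theta/\sigma$. The score becomes
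$$S(v)=\sum_iK_v(x_i,\xi_i),\qquad K_v(x,\xi)=K(\xi-x^\top v).$$

Let $\Pi$ be a Poisson process of intensity $\mu=\lambda\,\nu(dx)\,d\xi$. Retain each of its points independently with probability $h(x,\xi)$. Write $S^h$ for the score of the retained points and $P_h$ for their law. The field $S^1$ is stationary, and $S^h\le S^1$. The two Poisson samples correspond to
$$h_\pm=\frac{n_\pm}{n_+}\,\frac{p(\sigma\xi|x)}{p(0|x)}.$$

**Levels.** Let $D_\ell=[-\ell/2,\ell/2]^d$. For $z\in\mathbb Z^d$, let $E_z(u)$ be the event $\max_{z+D_\ell}S\ge u$. Put $q_\ell(u)=P_1(E_0(u))$.

The function $q_1$ is continuous. Indeed, given everything else, the position of the first point with $\xi>\sqrt d$ has a density, and the maximum is strictly decreasing in that position.

We also have $q_\ell\ge\ell^dq_1$ for $\ell\le1$. By stationarity, the gain in exceedance probability from extending one side of a box decreases with the length of that side. So this probability is concave in each side length.

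**Proposition 4.** *Fix $\ell\in[1/2,1]$ and $h=h_\pm$. Let $u,u'$ be levels with $q_1(u)\asymp q_1(u')\asymp N^{-d}$.*

*(a) For fixed $A$, uniformly over $|z|\le AN$,*
$$P_h(E_z(u))=q_\ell(u)e^{-z^\top\Sigma z/(2N^2)}+o(N^{-d}).$$

*(b) For fixed $C$,*
$$\lim_{A\to\infty}\limsup_n\sum_{AN<|z|\le C/\sigma}P_h(E_z(u))=0.$$

*(c) If $\ell<1$, the covariances of the indicators of $E_z(u)$ and $E_{z'}(u')$, summed over distinct $z,z'$ with $|z|,|z'|\le AN$, tend to zero.*

*Proof of Theorem 2.* Increasing functionals of a Poisson process are associated, by the Harris–FKG inequality [8]. Associated indicators $Z_i$ satisfy the inequality [9, 12]
$$0\le\mathbb E\prod Z_i-\prod\mathbb EZ_i\le\sum_{i<j}\operatorname{Cov}(Z_i,Z_j).\tag{5}$$

Let $B$ be a half-space. Let $M_1$ and $M_2$ be the suprema of the score over the parts of $\Theta/\sigma$ inside and outside $NB$. Put $\Gamma(dw)=e^{-w^\top\Sigma w/2}dw$, and let $u(y)$ be the least solution of $q_1(u)=yN^{-d}$. We claim that
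$$P_h\big(M_1<u(y_1),\,M_2<u(y_2)\big)\to e^{-y_1\Gamma(B)-y_2\Gamma(B^c)}.\tag{6}$$

For the lower bound, cover $\Theta/\sigma$ by unit cubes. Apply the left side of (5) to the non-exceedance indicators, together with (a) and (b). Only $o(N^d)$ cubes with $|z|\le AN$ meet the boundary of $NB$, so these are negligible.

For the upper bound, keep only the cubes $z+D_\ell$ with $|z|\le AN$. Apply the right side of (5), together with (a) and (c). Then let $A\to\infty$ and $\ell\to1$.

The event in (6) is decreasing, and its limit is the same for $h_+$ and $h_-$. So (6) also holds for the original sample. Thus $N^dq_1(M_1)$ and $N^dq_1(M_2)$ converge jointly to independent exponential variables with rates $\Gamma(B)$ and $\Gamma(B^c)$. The smaller variable corresponds to the larger maximum. Hence $\mathbb P(\sqrt\beta\,\hat\theta\in B)\to\Gamma(B)/\Gamma(\mathbb R^d)$ for every half-space $B$, which proves the theorem. ∎

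It remains to prove Proposition 4. Passing to subsequences, we treat $t\le L^{1/10}$ and $t>L^{1/10}$ separately. Set $W=L^{1/3}$ in the first case and $W=L$ in the second. Define the slab
$$T_z=\{(x,\xi):|\xi-x^\top z|\le W\}.$$

Call $h$ *mild at $z$ with profile $g(x)$* if the following conditions hold:

- $0\le g\le C/\beta$;
- $-\log h=g+o(1/\beta)$ uniformly on $T_z$;
- $1-h\le C(1+(\xi-x^\top z)^2)/\beta$ everywhere.

Since $W=o(N)$, Assumptions 1 and 2 give two properties of $h_\pm$.

**(H1)** For $|z|\le AN$, they are mild with profile $g=a(x)(x^\top z)^2/(2\beta N^2)$. Here $\beta\nu(g)=z^\top\Sigma z/(2N^2)$.

**(H2)** For $N\le|z|\le C/\sigma$, we have $h_\pm\le e^{-g}$ on $T_z$, where
$$g=\frac{b_z}\beta\mathbf 1\{|x^\top z|\ge c|z|\},\qquad b_z=\frac{c'|z|^2}{N^2}\le\beta,\qquad\beta\nu(g)\ge\frac{b_z}2 .$$

### A.2 The Case $t\le L^{1/10}$

Here $\beta\gtrsim L^{0.9}$. On a unit cube $D$ we use the Sobolev inequality
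$$\sup_D|Z|\le C\sum_{|j|\le d}\int_D|\partial^jZ|.\tag{7}$$
Suppose that $Z(v)$ is a centered sum of $\phi(\xi_i-x_i^\top v)$ over a thinning of $\Pi$, where $\phi$ is a fixed Schwartz function. Then (7) and Bernstein's inequality give, for $p\ge1$,
$$\mathbb P\big(\sup_D|Z|>C(\sqrt{p\lambda}+p)\big)\le e^{-p}.\tag{8}$$

**Step 1: Tilting.** Let $P^v$ be the law under which $\Pi$ has intensity $e^{tK_v}\mu$. Put $u_t=\lambda\Psi'(t)$. Then
$$\frac{d\mathbb P}{dP^v}=\exp\big(-\lambda I(t)-t(S^1(v)-u_t)\big).$$
Under $P^v$, the variable $S^1(v)$ has mean $u_t$, jumps at most one, and variance $\varsigma^2\asymp\lambda+\beta\to\infty$. It therefore lies in $[u_t,u_t+\varsigma]$ with probability at least $1/4$. By (4), $t\varsigma\lesssim L^{0.55}$. Hence $q_1(u_t)\ge e^{-\lambda I(t)-CL^{0.55}}$.

By (8) with $p=L^2$, we have $|\nabla S^1|\le L^3/t$ on a given cube, except with probability $Ce^{-L^2}$. Place a grid of covering radius $L^{-4}$ in each cube. A union bound over the grid now gives
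$$q_1(u_t)=e^{-\lambda I(t)+O(L^{0.55})}.$$

These estimates hold for every tilt with $\lambda I(t)\in[L/2,2L]$. Therefore $\min\{u,u'\}=u_{t'}$ for a tilt $t'$ with $\lambda I(t')\sim L$. We rename $t'$ as $t$. Then $\lambda\Psi(t)\sim\beta$, and (4) persists up to constants.

Let $B_v$ be events indexed by the grid of one cube, and let $[w]$ be the grid point nearest to $w$. The same argument gives
$$\mathbb P\big(\exists w:\ S^1(w)\ge u_t-1/t,\ B_{[w]}\big)\le Ce^{-L^2}+N^{-d}e^{CL^{0.55}}\max_vP^v(B_v).\tag{9}$$
Call the events *rare* if $P^v(B_v)\le e^{-L^{0.6}}$. For rare events, (9) is $O(N^{-d}e^{-L^{0.6}/3})$. By Cauchy–Schwarz, this bound survives the insertion of a weight whose second moments under $\mathbb P$ and $P^v$ are bounded.

**Step 2: Thinning inside a slab.** Let $0\le g(x)\le b/\beta$ with $1\le b\le L^{1/4}$. Take $h=e^{-g}$ on $T_z$ and $h=1$ elsewhere. By (4),
$$\log\frac{dP_h}{dP_1}=-\int_{T_z}g\,d(\Pi-\mu)+O(b^2L^{-2/3}).$$
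The likelihood ratio has a bounded second moment under $\mathbb P$. It decreases when points are added, so the same is true under $P^v$.

Let $v\in z+D_\ell$. Under $P^v$, the integral above has mean $\beta\nu(g)+o(b)$, variance $O(b^2L^{-2/3})$, and jumps $O(bL^{-0.9})$. A deviation of $bL^{-0.01}$ is therefore rare. For every level $w\ge u_t-1/t$, it follows that
$$P_h(E_z(w))=q_\ell(w)e^{-\beta\nu(g)+o(b)}+O(N^{-d}e^{-L^{0.6}/3}).\tag{10}$$

**Step 3: Proof of (a).** Put $\tau=1/(tL^2)$, and let $h$ be mild at $z$. Consider the points deleted outside $T_z$. Under $P^v$, their maximal contribution to the score on the cube has mean at most
$$C(\lambda/\beta)e^{-W^2/2}\le Ce^{-W^2/2}/t .$$
So it is rare for this contribution to exceed $\tau$. Monotonicity and (10) give
$$q_\ell(w+\tau)e^{-\beta\nu(g)-o(1)}-o(N^{-d})\le P_h(E_z(w))\le q_\ell(w)e^{-\beta\nu(g)+o(1)}+o(N^{-d}).\tag{11}$$

We next show that shifts of order $\tau$ are harmless. Take $h\equiv1-\epsilon$ with $\epsilon=1/(L\beta)$. This is mild with profile zero. The contraction $\xi\mapsto(1-\epsilon)\xi$ carries $P_h$ to $P_1$. If $r_i$ are the residuals at $v\in D_\ell$, the new score at $(1-\epsilon)v$ is
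$$\sum K((1-\epsilon)r_i)\ge S^h(v)+\epsilon Q(v),\qquad Q(v)=\sum r_i^2K(r_i).$$

Integration by parts shows that $Q(v)$ has mean $(1-\epsilon)\lambda\Psi(t)/(2t)$ under $P^v$. This mean is at least $cL^{0.8}$, so the event $Q(v)<\beta/(4t)$ is rare. The gradient bound of Step 1 applies to $Q$ as well.

Thus, except with probability $o(N^{-d})$, contraction raises an exceedance by at least $1/(5tL)\ge10\tau$. Combining this with (11) at $w=u-4\tau$ yields
$$q_\ell(u+6\tau)\ge(1-o(1))\,q_\ell(u-3\tau)-o(N^{-d}).$$
Hence $q_\ell(u\pm3\tau)=q_\ell(u)+o(N^{-d})$. Now (11) and (H1) prove (a). They also show that (a) remains true when $E_z(u)$ is replaced by $E_z(u-2\tau)$.

**Step 4: Proof of (b).** For $b_z\le L^{1/4}$, (10) and (H2) bound the probability by $CN^{-d}e^{-b_z/3}$. For $L^{1/4}<b_z\le L^3$, monotonicity bounds it by $CN^{-d}e^{-L^{1/4}/3}$. There are only $O(N^dL^{3d/2})$ cubes of the latter kind.

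If $b_z>L^3$, then $\beta>L^3$, so $t\to0$ and $\beta^2\asymp\lambda L$. On such a cube, $\mathbb ES^h\le\lambda\sqrt\pi(1-cb_z/\beta)$, whereas $u\ge\lambda\sqrt\pi$. By (8), the probability is at most
$$e^{-c\lambda b_z^2/\beta^2}\le e^{-b_z-L^2}.$$
Summing the three bounds proves (b).

**Step 5: Proof of (c).** First suppose that $|z-z'|\le e^{L^{0.8}}$. Let $m_t$ be the probability measure with density proportional to $e^{tK}-1$. For grid points $v,v'$ of the two cubes,
$$u_t-E^vS^1(v')=\lambda\Psi(t)\int\big[(K*m_t)(0)-(K*m_t)(x^\top(v'-v))\big]\nu(dx).$$

The measures $m_t$, together with their limits at $t=0$ and $t=\infty$, form a compact family of symmetric unimodal laws. Each convolution with $K$ is even and strictly decreasing on $(0,\infty)$. Since $|v-v'|\ge1-\ell$, the difference above is at least $c\beta$.

By Bernstein's inequality, $P^v(S^1(v')\ge u_t-1/t)\le e^{-cL^{0.9}}$. By (9), the joint exceedance probabilities of all such pairs of cubes sum to $o(1)$.

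Now suppose that $|z-z'|>e^{L^{0.8}}$. Define two centered fields, using the retained points:

- $Z_1$ is the centered contribution to the first cube from outside $T_z$;
- $Z_2$ is the centered contribution to the second cube from inside $T_z$.

The fields $S^h-Z_1$ and $S^h-Z_2$, on their respective cubes, are independent.

Tilt at $v$ and $v'$ simultaneously. The extra term in the logarithm of the normalizing constant is
$$\int(e^{tK_v}-1)(e^{tK_{v'}}-1)\,d\mu\le C\lambda t^2e^{2t}|z-z'|^{-\alpha}=o(1).$$
So (9) holds for joint exceedances, with $N^{-2d}$ in place of $N^{-d}$ and the double tilt in place of $P^v$.

The kernels defining $Z_1$ and $Z_2$, and their derivatives up to order $d$, have $L^1(\nu\otimes d\xi)$ norms at most
$$\zeta=Ce^{-W^2/2}+C(W/|z-z'|)^\alpha .$$
Under the double tilt, (4) and (7) give
$$t\,\mathbb E\sup|Z_j|\le Ce^{2t}(L\zeta+\sqrt{L\zeta})\le e^{-cL^{2/3}}.$$
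The same bound holds without tilting. Hence a joint exceedance with some $\sup|Z_j|>\tau$ has probability $o(N^{-2d})$. It follows that
$$P_h(E_z(u)\cap E_{z'}(u'))\le\mathbb P\big(\max(S^h-Z_1)\ge u-\tau\big)\,\mathbb P\big(\max(S^h-Z_2)\ge u'-\tau\big)+o(N^{-2d}).$$

The field $Z_1$ is independent of $S^h-Z_1$, and $\sup|Z_1|\le\tau$ with probability tending to one. So the first factor is at most $(1+o(1))P_h(E_z(u-2\tau))$. By Step 3 this is $P_h(E_z(u))+o(N^{-d})$. The second factor is treated in the same way. Each covariance is thus $o(N^{-2d})$ uniformly, which proves (c).

### A.3 The Case $t>L^{1/10}$

Now $\log(1/\lambda)\sim t$, $\beta t\sim L$ and $\beta\le2L^{0.9}$. Consequently,
$$\lambda W\to0,\qquad\lambda=N^{-o(1)},\qquad\lambda^\beta=N^{-d+o(1)},\qquad L^\beta=N^{o(1)}.$$

**Step 1: Truncation and counting.** Put $\tilde K(r)=K(r)\chi(|r|/W)$. Here $\chi$ is smooth and nonincreasing, equals one on $[0,1/4]$, and vanishes beyond $1/2$. Then $|\tilde K''|\le2$ for large $n$.

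Tildes denote objects defined with $\tilde K$. The event $\tilde E_z$ depends only on the points in $T_z$. Put $\tau=N^{-3}$. By Markov's inequality, $0\le S-\tilde S\le\tau$ on a given cube except with probability $e^{-cL^2}$. This exception is negligible in every sum below.

The number $m$ of points of $\Pi$ in $T_z$ satisfies $\mathbb P(m\ge j)\le(2\lambda W)^j$. On the other hand, $j\le2\beta$ points with $|\xi|\le1/L$ give $S^1(0)\ge j-1$. This happens with probability at least $\frac12(2\lambda/L)^j/j!$. Together, the two bounds force $u\sim u'\sim\beta$.

Fix a small $\eta>0$. For any $z,z'$,
$$\mathbb P\big(T_z\cup T_{z'}\text{ contains more than }(1+\eta)\beta\text{ points}\big)\le N^{-d-\eta/2}.\tag{12}$$

Outside the event in (12), an exceedance has at least $\beta/2$ residuals in $[-1,1]$. By a net argument, the probability that all of them have modulus below $1/N$ is at most $CN^d(C/N)^{\beta/2}=o(N^{-d})$.

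Otherwise, take $z=0$ and contract every $\xi_i$ by the factor $1-L^{-2}$. This raises the maximum on $D_\ell$ by at least $L^{-2}N^{-2}/e\ge\tau$. For fixed $m$ and fixed features, its Jacobian is $1-o(1)$. Therefore
$$\tilde q_\ell(u-\tau)=\tilde q_\ell(u)+o(N^{-d})=q_\ell(u)+o(N^{-d}).\tag{13}$$

**Step 2: An exceedance barely biases the features.** Since $\beta$ may diverge arbitrarily slowly, we need a bound that is polynomial in $\beta$. We get it by comparing volumes of excursion sets, in the spirit of Aldous [1].

**Lemma 5.** *Let $w\sim\beta$ and $w\le m\le(1+\eta)\beta$, with $\eta$ sufficiently small. Condition on $T_z$ containing $m$ points of $\Pi$ and on $\tilde E_z(w)$. Then the features of these points have density at most $Cm^{3d/2}$ with respect to $\nu^{\otimes m}$.*

*Proof.* Take $z=0$. For $r\in\mathbb R^m$, put $F(r)=\sum\tilde K(r_i)$ and $G=|\nabla F|$. The function $G$ is 2-Lipschitz and at most $\sqrt m$. The conditional density of the design matrix $\mathbf X$ is proportional to
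$$V(\mathbf X)=\operatorname{Vol}\Big\{\xi\in[-W,W]^m:\max_{v\in D_\ell}F(\xi-\mathbf Xv)\ge w\Big\}.$$
We compare this with a quantity that does not involve the design:
$$\mathcal I(b)=\int_{[-b,b]^m}\mathbf 1\{F\ge w\}\,G^{-d}\,dr .$$
The integrand is constant in $r_i$ on $|r_i|\ge W/2$, and $m=o(W)$. Hence $\mathcal I(W+\sqrt d)\le2\,\mathcal I(W-\sqrt d)$.

*Upper bound for every design.* Suppose that $F(\xi-\mathbf Xv)\ge w$, and put $G_0=G(\xi-\mathbf Xv)$. If $G_0=0$, more than $d$ residuals vanish, which happens only on a null set of $\xi$.

The points $v'\in D_\ell$ with $|v'-v|\le G_0m^{-3/2}$ have volume at least $cG_0^dm^{-3d/2}$. For such a point, $r=\xi-\mathbf Xv'$ satisfies
$$F(r)\ge w-2G_0^2/m,\qquad|G(r)-G_0|\le2G_0/m .$$
The gradient step $r^+=r+(4/m)\nabla F(r)$ then gives $F(r^+)\ge w$ and $G(r^+)\le2G_0$.

The map $r\mapsto r^+$ is injective, preserves the box of half-width $W+\sqrt d$, and has Jacobian at least $(1-8/m)^m$. Integrating $\mathbf 1\{F(r^+)\ge w\}G(r^+)^{-d}$ over $\xi$ and $v'$ yields
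$$V(\mathbf X)\le Cm^{3d/2}\,\mathcal I(W+\sqrt d).$$

*Lower bound for most designs.* Let $2c_0$ be the least eigenvalue of $\int xx^\top d\nu$. Call $\mathbf X$ *good* if the least eigenvalue of $\mathbf X^\top\mathbf X$ is at least $c_0m$. Under $\nu^{\otimes m}$, this fails with probability at most $Ce^{-cm}$.

Flipping signs of the $r_i$ preserves $F$ and $G$. Averaged over all flips, $|\mathbf X^\top\nabla F|^2$ is at most $G^2$. So at least half of $\mathcal I$ comes from points where $|\mathbf X^\top\nabla F|\le2G$. Write $G(v)=G(\xi-\mathbf Xv)$ and
$$U(\xi)=\{v\in D_\ell:\ \tilde S(v)\ge w,\ |\nabla\tilde S(v)|\le2G(v)\}.$$
By Fubini's theorem,
$$\tfrac12\ell^d\,\mathcal I(W-\sqrt d)\le\int_{[-W,W]^m}\int_{U(\xi)}G(v)^{-d}\,dv\,d\xi .$$

Take $v,v'\in U(\xi)$. Since $m-w\le2\eta m$, all but $C\eta m$ residuals lie in $[-1/4,1/4]$ at both points, and hence along the segment between them. On that interval $\tilde K''\le-1$. For a good design and small $\eta$, the eigenvalues of $-\nabla^2\tilde S$ are therefore at least $c_0m/2$ on the segment. It follows that
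$$|v-v'|\le\frac{C(G(v)+G(v'))}m,\qquad|G(v)-G(v')|\le\frac{C(G(v)+G(v'))}{\sqrt m}.$$
So $G$ varies by at most a factor of two on $U(\xi)$, and $U(\xi)$ has diameter at most $CG$. The inner integral is bounded, and it vanishes when there is no exceedance.

Thus $\mathcal I(W-\sqrt d)\le CV(\mathbf X)$ for good designs. Combining the bounds gives $V(\mathbf X)\le Cm^{3d/2}\,\mathbb EV$ for every design. ∎

**Step 3: Proof of (a) and (b).** Let $0\le g(x)\le b/\beta$. Thinning by $e^{-g}$ on $T_z$ has likelihood ratio
$$\exp\Big(-\sum_{i=1}^mg(x_i)+O(\lambda W)\Big).$$
Condition on an exceedance and on $m\le(1+\eta)\beta$. By Lemma 5 and Hoeffding's inequality, the sum equals $\beta\nu(g)+O(\eta b)$ except with probability $e^{-c_\eta\beta}$. Hence, for $w\in\{u-\tau,u\}$,
$$P_{e^{-g}}(\tilde E_z(w))=\tilde q_\ell(w)\big[e^{-\beta\nu(g)+O(\eta b)+o(1)}+O(e^{-c_\eta\beta})\big]+O(N^{-d-\eta/2}).$$

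Using (13), (H1) and monotonicity, and then letting $\eta\to0$, we obtain (a).

For a fixed small $\eta$, (H2) gives
$$P_h(E_z(u))\le CN^{-d}\big(e^{-b_z/3}+e^{-c\beta}+N^{-\eta/2}\big).$$
There are $O(N^d\beta^{d/2})$ cubes in all, so (b) follows.

**Step 4: Proof of (c).** By (13) and Step 3, we may work with $\tilde E_z(u-\tau)$ and $\tilde E_{z'}(u'-\tau)$. Put $\Delta=|z-z'|$.

Suppose that $\Delta>N^{\eta/(4d)}$. Assumption 1 gives $\mu(T_z\cap T_{z'})\le N^{-c}$. If this intersection contains no point, the two exceedances come from disjoint regions. That event has probability at most the product of the two exceedance probabilities. Configurations with $j\ge1$ shared points have total probability at most
$$\sum_{j\ge1}N^{-cj}(2\lambda W)^{u+u'-2\tau-2j}=N^{-2d-c+o(1)}.$$
So the covariances of these pairs sum to $o(1)$.

Finally, suppose that $\Delta\le N^{\eta/(4d)}$. We bound the joint probability under $P_1$. Summed over all such pairs, the bound (12) tends to zero. We may therefore assume that $T_z\cup T_{z'}$ contains at most $(1+\eta)\beta$ points.

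Let $v$ and $v'$ be the exceedance points. All but $C\sqrt\eta\,\beta$ observations have both absolute residuals below $\eta^{1/4}$. These observations satisfy
$$|x_i^\top(v-v')|\le2\eta^{1/4}.$$
Since $|v-v'|\ge1-\ell$, the design in $T_z$ is not good, provided that $\eta$ is small in terms of $\ell$. Moreover, at least half of its features satisfy $|x_i^\top(z-z')|\le C$.

By Lemma 5 and Assumption 1, the joint probability is at most
$$CN^{-d}\beta^{3d/2}\min\big\{e^{-c\beta},\ (C\Delta^{-\alpha})^{\beta/3}\big\}.$$
Use the first term for $\Delta$ below a large constant, and the second term above it. Since $\beta\to\infty$, the sum over $z'$ is $o(N^{-d})$. Summing over $z$ proves (c), and with it Proposition 4. ∎

## References

1. D. Aldous. *Probability Approximations via the Poisson Clumping Heuristic*. Springer, 1989.
2. R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17, 1989.
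3. W. F. Eddy. Optimum kernel estimators of the mode. *Ann. Statist.* 8, 1980.
4. Y. Feng. New insights into learning with correntropy based regression. arXiv:2006.11390, 2020.
5. Y. Feng, J. Fan and J. A. K. Suykens. A statistical learning approach to modal regression. *J. Mach. Learn. Res.* 21, 2020.
6. U. Grenander. Some direct estimates of the mode. *Ann. Math. Statist.* 36, 1965.
7. G. C. R. Kemp and J. M. C. Santos Silva. Regression towards the mode. *J. Econometrics* 170, 2012.
8. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
9. J. L. Lebowitz. Bounds on the correlations and analyticity properties of ferromagnetic Ising spin systems. *Comm. Math. Phys.* 28, 1972.
10. M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
11. C. McDiarmid and T. Müller. On the chromatic number of random geometric graphs. *Combinatorica* 31, 2011.
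12. C. M. Newman. Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 1980.
13. E. Parzen. On estimation of a probability density function and mode. *Ann. Math. Statist.* 33, 1962.
14. M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.
15. J. P. Romano. On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* 16, 1988.
16. B. Silverman and T. Brown. Short distances, flat triangles and Poisson limits. *J. Appl. Probab.* 15, 1978.
17. R. Yamasaki and T. Tanaka. Optimal kernel for kernel-based modal statistical methods. arXiv:2304.10046, 2023.
18. W. Yao and L. Li. A new regression model: modal linear regression. *Scand. J. Statist.* 41, 2014.
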